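# Primal–dual proximal splitting need not converge under the three-point condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason, Mazurenko and Valkonen state that generalized primal–dual proximal splitting converges weakly if a three-point condition holds at one critical point. We show that this is false, already in finite dimensions, and determine what can be retained. If both growth constants in the condition are non-zero and the partial gradients are uniformly Lipschitz, their hypotheses give linear convergence. If either constant vanishes, there is a $C^\infty$ problem for which, with any constant step lengths, almost every start near the critical point gives a non-convergent sequence. If both vanish, convergence can fail on an open set of admissible starting points even for a polynomial coupling that is affine in the dual variable. The steps remain square-summable, and our polynomials show that the exponent $2$ cannot be lowered.

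## 1 Introduction

Consider the saddle-point problem
$$\min_{x\in X}\max_{y\in Y}\ G(x)+K(x,y)-F^*(y)$$
on Hilbert spaces, with $G$ and $F^*$ proper, convex and lower semicontinuous, and $K$ smooth. Clason, Mazurenko and Valkonen [6] proposed the following method, which we study with constant step lengths and over-relaxation parameter one.

**Algorithm 1.1 (GPDPS).** For $u^0=(x^0,y^0)$ and $\tau,\sigma>0$, set
$$x^{i+1}=\operatorname{prox}_{\tau G}\big(x^i-\tau K_x(x^i,y^i)\big),\qquad y^{i+1}=\operatorname{prox}_{\sigma F^*}\big(y^i+\sigma K_y(2x^{i+1}-x^i,y^i)\big).$$

In place of convex–concavity, they impose a *three-point condition* at a critical point $\hat u$, with growth constants $\xi_x,\xi_y$. Their Theorem 6.1, in its alternative (iia), asserts weak convergence under this condition, explicit bounds on $\tau,\sigma,u^0$, and continuity requirements that are automatic for smooth $K$ in finite dimensions. We prove the following about these hypotheses.

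1. If the partial gradients are uniformly Lipschitz, the hypotheses give $\sum_i\|u^{i+1}-u^i\|^2<\infty$, and *linear* convergence when $\xi_x\xi_y\neq0$ (Theorem 3.2).
2. For every pair with $\xi_x\xi_y=0$, there is a $C^\infty$ problem satisfying them for which almost every start near $\hat u$ gives a non-convergent sequence (Corollary 4.2).
3. For $\xi_x=\xi_y=0$ and every $\epsilon>0$, there is a *polynomial* $K$ on $\mathbb R^4\times\mathbb R^2$, with $G=F^*=0$, for which an open set of admissible starts gives a circle of cluster points and $\|u^{i+1}-u^i\|\ge c(i+1)^{-1/2-\epsilon}$ for all $i$ (Theorem 5.1).

The third statement is our main result. The circle can be placed arbitrarily close to $\hat u$ without changing the degree or the constants in the assumptions on $K$. The polynomial itself must then change, as Proposition A.1 shows.

**Related literature.** The error in [6] lies in its Lemma 6.2, quoted from [5, Lemma A.2]. This variant of Opial's lemma asks for the distance to only *one* solution to be non-increasing. It fails for the sequence $(1+1/i)(\cos\log i,\sin\log i)$, with the closed unit disc as solution set. The question is whether the algorithm can produce such a spiral under the three-point condition. The rate theorems of [6] do not use the lemma. Our examples also do not contradict alternative (iib), which imposes the condition at the limit points.

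Smooth "Mexican hats" on which gradient methods spiral go back to Curry [7]; see also [1]. Section 4 adapts this idea to star-cocoercive gradients in the sense of [8]. Bolte and Pauwels [3] and Tao [12] construct non-convergent sequences for other methods by interpolation.

For descent methods on polynomial or semialgebraic problems, the Łojasiewicz inequality excludes spirals [1, 2]. This extends to Lagrangian methods with regular constraint maps [4]. Polynomial min–max dynamics can have limit cycles of non-critical points [10], but the three-point condition excludes those. In Theorem 5.1 the steps tend to zero and all cluster points are critical. We know of no earlier polynomial example of this kind for primal–dual splitting. Its mechanism is a geometric phase, familiar from mechanics [11].

**Organization.** Section 2 recalls the hypotheses, and Section 3 derives their valid consequences. Sections 4 and 5 contain the counterexamples. Appendix A treats a fixed polynomial near $\hat u$.

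## 2 Notation and assumptions

We write $u=(x,y)$. A superscript $+$ denotes the value after one iteration, and $\Delta$ the corresponding increment. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

A point $\hat u$ is *critical* if $-K_x(\hat u)\in\partial G(\hat x)$ and $K_y(\hat u)\in\partial F^*(\hat y)$. We translate $\hat u$ to $0$ and move the linear part of $K$ into $G$ and $F^*$, so that $\nabla K(0)=0$. Apart from the translation, this changes neither the iterates nor the hypotheses. Define
$$\begin{aligned}
T_x(u',u)&=\langle K_x(x',0),x\rangle+\xi_x\|x\|^2+\tfrac{\lambda_x}2\|x-x'\|^2,\\
T_y(u',u)&=\langle K_y(x,y)-K_y(x,y')-K_y(0,y),y\rangle+\xi_y\|y\|^2+\tfrac{\lambda_y}2\|y-y'\|^2,\\
R_x(u)&=K_y(0,y)-K_y(u)+K_{yx}(u)x,\\
R_y(u)&=K_x(x,0)-K_x(u)+K_{xy}(u)y.
\end{aligned}$$

**Assumption 2.1.** We have $K\in C^1$. For some $\xi_x,\xi_y\in\mathbb R$, $\lambda_x,\lambda_y\ge0$ and $\rho_x,\rho_y>0$, the following hold on $\mathcal U=\mathbb B(0,\rho_x)\times\mathbb B(0,\rho_y)$.

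(i) $\langle\partial G(x),x\rangle\ge\xi_x\|x\|^2$ and $\langle\partial F^*(y),y\rangle\ge\xi_y\|y\|^2$.

(ii) The derivatives $K_{xy}=K_{yx}^*$ exist and are bounded by $R_K>0$. The maps $K_x(\cdot,y)$ and $K_y(x,\cdot)$ are $L$-Lipschitz, and $K_{yx}(\cdot,y)$ is $L_{yx}$-Lipschitz.

(iii) (three-point condition) For some $\theta_x\ge2\rho_y$ and $\theta_y\ge2\rho_x$,
$$T_x(u',u)\ge\theta_x\|R_x(u)\|,\qquad T_y(u',u)\ge\theta_y\|R_y(u')\|\qquad(u,u'\in\mathcal U).$$

**Assumption 2.2 (admissibility).** For some $0<\delta<\mu<1$,
$$\tau(\lambda_x+3L_{yx}\rho_y)<\delta,\qquad \sigma\Big(\frac{R_K^2\tau}{1-\mu}+\lambda_y\Big)\le1.\tag{2.1}$$
Put $\nu=\sigma/\tau$ and $r_x=\sqrt{2\delta^{-1}(\|x^0\|^2+\nu^{-1}\|y^0\|^2)}$. There are $\delta_x,\delta_y>0$ and $r_y\ge r_x\sqrt{\nu\delta(1-\delta)/(\mu-\delta)}$ such that $r_x+\delta_x\le\rho_x$, $r_y+\delta_y\le\rho_y$, and
$$2\tau(R_Kr_y+Lr_x)\le\delta_x,\qquad\sigma\big(Lr_y+R_K(r_x+\delta_x)\big)\le\delta_y.$$

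These are Assumptions 3.1, 3.2 and 5.2 of [6] with the parameter choices of its Theorem 6.1, where $\gamma_G=\xi_x$ and $\gamma_{F^*}=\xi_y$. We have shrunk the neighborhood to a product of balls and required $L$ to be independent of the frozen variable. A smooth finite-dimensional example satisfying our assumptions therefore meets every hypothesis of that theorem, with alternative (iia).

From [6] we use only Lemma 5.3, which does not depend on the Opial argument: *under these assumptions, $u^i$ and $(2x^{i+1}-x^i,y^i)$ belong to $\mathcal U$ for all $i$.*

## 3 Convergence estimates

We first rederive the basic estimate of [6, Theorem 4.2], keeping a term that is discarded there. Let
$$\mathcal E(u)=\tfrac1{2\tau}\|x\|^2+\tfrac1{2\sigma}\|y\|^2-\langle K_{yx}(u)x,y\rangle,$$
$$Q(u)=\tfrac12(\tau^{-1}-\lambda_x-3L_{yx}\rho_y)\|x\|^2+\tfrac12(\sigma^{-1}-\lambda_y)\|y\|^2-R_K\|x\|\|y\|.$$

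**Lemma 3.1.** *Suppose Assumption 2.1 holds and $u,u^+,(2x^+-x,y)\in\mathcal U$. Then*
$$\mathcal E(u^+)+Q(\Delta u)+\tfrac12(T_x+T_y)(u,u^+)\le\mathcal E(u).\tag{3.1}$$
*Under (2.1), we have $Q\ge c\|\cdot\|^2$, and $\mathcal E\asymp\|\cdot\|^2$ on $\mathcal U$.*

*Proof.* Put $B=K_{yx}(u)$. Then $K_y(2x^+-x,y)=K_y(x^+,y)+B\Delta x+r$ with $\|r\|\le\frac32L_{yx}\|\Delta x\|^2$. The proximal steps and Assumption 2.1(i) give
$$\begin{aligned}
\tau^{-1}\langle\Delta x,x^+\rangle&\le-T_x+\tfrac{\lambda_x}2\|\Delta x\|^2-\langle Bx^+,y\rangle+\langle R_y(u),x^+\rangle,\\
\sigma^{-1}\langle\Delta y,y^+\rangle&\le-T_y+\tfrac{\lambda_y}2\|\Delta y\|^2+\langle B^+x^++B\Delta x+r-R_x(u^+),y^+\rangle,
\end{aligned}$$
where $T_x,T_y$ are evaluated at $(u,u^+)$. By (iii), the terms containing $R_x,R_y$ total at most $\frac12(T_x+T_y)$. Those containing $B,B^+$ sum to
$$\langle B^+x^+,y^+\rangle-\langle Bx,y\rangle+\langle B\Delta x,\Delta y\rangle.$$
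Adding the inequalities and using $2\langle\Delta x,x^+\rangle=\|x^+\|^2-\|x\|^2+\|\Delta x\|^2$, and likewise for $y$, proves (3.1).

Under (2.1), the two parentheses in $Q$ are positive, with product at least $R_K^2(1-\delta)/(1-\mu)>R_K^2$. Also $\tau\sigma R_K^2\le1-\mu$. These facts give the remaining claims. ∎

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold.*

(i) *The iterates are bounded, $\sum_i\|u^{i+1}-u^i\|^2<\infty$, and every strong cluster point is critical.*

(ii) *If $\xi_x\ne0$, then $\sum_i\|x^i\|^2<\infty$. If $\xi_y\ne0$, then $\sum_i\|y^i\|^2<\infty$.*

(iii) *If $\xi_x\xi_y\ne0$, then $u^i\to0$ at a linear rate.*

(iv) *If Assumption 2.1 also holds, with any constants, around a strong cluster point $\bar u$, then $u^i\to\bar u$.*

*Proof.* Summing (3.1) gives the first two claims of (i). Strong cluster points are then fixed points of the continuous iteration map, hence critical.

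Let $\xi_x>0$. Apply $T_x\ge0$ to the primal pair $x$, $(1-t)x$. For a small fixed $t>0$ this gives
$$T_x(u,u)\ge\Big(\xi_xt-\frac{\lambda_xt^2}{2(1-t)}\Big)\|x\|^2=c\|x\|^2.$$
Since $T_x(u,u^+)\ge T_x(u^+,u^+)-L\|\Delta x\|\|x^+\|$, we obtain $\|x^+\|^2\le C(T_x(u,u^+)+\|\Delta x\|^2)$. Hence
$$\|x^+\|^2\le C\big(\mathcal E(u)-\mathcal E(u^+)\big).\tag{3.2}$$
If $\xi_x<0$, use $\langle\partial G(x^+),x^+\rangle\ge0$ in the proof of Lemma 3.1. This adds $|\xi_x|\|x^+\|^2$ to the left of (3.1), so (3.2) holds again. The dual argument is the same: apply $T_y\ge0$ with primal components zero, and note that $T_y(u,u)$ does not depend on $x$.

Summation proves (ii). If both constants are non-zero, then $\mathcal E(u^+)\le C(\mathcal E(u)-\mathcal E(u^+))$, which proves (iii).

For (iv), let $\bar{\mathcal E}$ be the energy centered at $\bar u$. We still have $\bar{\mathcal E}(u^i)\asymp\|u^i-\bar u\|^2$. For large $i$ with $u^i$ near $\bar u$, (3.1) gives
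$$\bar{\mathcal E}(u^{i+1})\le\bar{\mathcal E}(u^i)+C\|u^{i+1}-u^i\|^2.$$
There are indices at which both $\bar{\mathcal E}(u^i)$ and the tail of the series in (i) are arbitrarily small. Induction from such an index keeps all later iterates arbitrarily close to $\bar u$. ∎

## 4 A smooth counterexample

We construct a Mexican hat that is non-decreasing along rays, and repeat it at every scale.

**Theorem 4.1.** *There is $g\in C^\infty(\mathbb R^2)$, with bounded derivatives of each order, such that*
$$\langle\nabla g(x),x\rangle\ge|\nabla g(x)|^2\qquad(x\in\mathbb R^2)\tag{4.1}$$
*and the following holds. If $j\in\mathbb Z$, $2^j<|x^0|<2^{j+1}$ and $0<\tau\le2^{j^2}$, then the cluster set of $x^{i+1}=x^i-\tau\nabla g(x^i)$ is the circle $|x|=2^j$.*

*Proof.* **Step 1 (one annulus).** In polar coordinates $(r,\vartheta)$ on $1<r<2$, put
$$t=\frac{2-r}{r-1},\qquad\psi=\vartheta-t,\qquad f=t-t^{-4}+\sin\psi,\qquad\tilde g=\epsilon\int_f^\infty\exp(-s^2)\,ds.$$
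Each derivative of $f$ or $\psi$ of positive order is bounded by a polynomial in $t+t^{-1}$, and $t+t^{-1}\le C(1+|f|)$. Thus $\tilde g$ extends smoothly by constants to $r\le1$ and $r\ge2$.

Since $dt/dr=-(1+t)^2$,
$$\langle\nabla\tilde g(x),x\rangle=\epsilon\exp(-f^2)\,r(1+t)^2(1-\cos\psi+4t^{-5})\ge4\epsilon\exp(-f^2)t^{-5}>0.$$
Also $|\nabla\tilde g|=\epsilon\exp(-f^2)|\nabla f|$. For small $\epsilon>0$, therefore, $\tilde g$ satisfies (4.1), and $|\nabla\tilde g|\le(r-1)/2$ on the annulus.

**Step 2 (the iterates).** For gradient steps on $\tilde g$ with $\tau\le1$, these bounds give
$$1<|x^+|^2\le|x|^2-\tau\langle\nabla\tilde g(x),x\rangle.$$
By compactness, $r_i\downarrow1$. Hence $t_i\to\infty$ and the steps tend to zero.

Lift $\vartheta$ continuously along the polygon through the iterates. Put $\eta=\tau\epsilon\exp(-f^2)$, which decays faster than every power of $t$. Along one step, $1+t$ changes by at most a factor of two, so Taylor expansion yields
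$$\Delta\psi=\eta\big[r^{-2}\cos\psi-(1+t)^4(1-\cos\psi+4t^{-5})+O(\eta t^C)\big].$$
Suppose $\psi^+<2\pi k\le\psi$ for an integer $k$. Then $1-\cos\psi=O(\eta t^C)$, so the bracket is $1+o(1)$. For large $i$ this contradicts $\Delta\psi<0$.

Thus $\psi_i$ is bounded below, and $\vartheta_i=\psi_i+t_i\to\infty$. The angular increments tend to zero, so every point of the unit circle is a cluster point.

**Step 3 (all scales).** Set $g(x)=\sum_{j\in\mathbb Z}2^{-j^2}4^j\tilde g(2^{-j}x)$. The series converges uniformly with all derivatives, and at most one summand has non-zero gradient at any point. This gives (4.1). On the $j$th annulus, $2^{-j}x^i$ follows Step 2 with step length $2^{-j^2}\tau$. ∎

**Corollary 4.2.** *Let $\xi_x\xi_y=0$. There are $C^\infty$ data on $\mathbb R^2\times\mathbb R^2$ satisfying Assumption 2.1 with these constants and arbitrary radii, such that for all $\tau,\sigma>0$ the iterates fail to converge for almost every $u^0$ near $0$. If $\tau\lambda_x<1$ and $\sigma\lambda_y<1$, the remaining constants can be chosen so that any given $u^0$ is admissible.*

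*Proof.* Put $g_0=g$, and $g_\xi=|\xi||\cdot|^2$ for $\xi\ne0$. Take
$$G(x)=\tfrac12|\xi_x||x|^2,\qquad F^*(y)=\tfrac12|\xi_y||y|^2,\qquad K(x,y)=g_{\xi_x}(x)-g_{\xi_y}(y).$$
Conditions (i) and (ii) hold with $L_{yx}=0$ and any $R_K>0$. Since $R_x=R_y=0$, condition (iii) reduces to
$$\langle\nabla g_\xi(x'),x\rangle+\xi|x|^2+\tfrac\lambda2|x-x'|^2\ge0.$$
For $\xi=0$, this holds with $\lambda=1$ by (4.1) and Young's inequality. Otherwise take $\lambda=2|\xi|$, which makes the left side at least $|\xi||x'|^2$.

For admissibility, take $\delta$ close to $1$, then $R_K$ small, and then $\delta_x,\delta_y$ and the radii large. A component with $\xi=0$ performs gradient descent on $g$, so Theorem 4.1 applies. ∎

## 5 A polynomial counterexample

The preceding construction relies on infinitely flat functions, and no polynomial can replace $g$ in Theorem 4.1 [1]. We now use the interaction between the primal and dual variables instead.

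**Theorem 5.1.** *Let $m\ge5$ be an integer and $0<\varrho\le1/6$. There is a polynomial $K$ of degree $6m$ on $\mathbb R^4\times\mathbb R^2$, affine in $y$, with the following properties for $G=F^*=0$.*

(i) *Assumption 2.1 holds with $\xi_x=\xi_y=0$, $\theta_x=\theta_y=2$, and all other constants equal to $1$.*

(ii) *There is a circle $\Gamma_\varrho$ of critical points, with center $0$ and radius $\varrho$. For all $\tau,\sigma>0$ there is an open set of starting points, whose closure contains $\Gamma_\varrho$, from which the cluster set of the iterates is $\Gamma_\varrho$ and*
$$\|u^{i+1}-u^i\|\ge c\,(i+1)^{-\frac12-\frac2{m-1}}\qquad(i\ge0).\tag{5.1}$$
*Here $c>0$ may depend on the sequence.*

(iii) *If $\tau,\sigma\le1/10$ and $36\varrho^2\sigma\le\tau$, all starting points sufficiently close to $\Gamma_\varrho$ are admissible.*

Since $m$ is arbitrary, no exponent below $2$ is possible in Theorem 3.2(i), even for polynomial data.

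### 5.1 The construction

Identify $X$ with $\mathbb C^2$ and $Y$ with $\mathbb C$, with the real inner products. For $x=(z,w)$ write $q=|z|^2$ and $s=q-1$, and define
$$p(q)=\int_0^qt^{m-2}(t-1)^{2m}\,dt,\qquad A(x)=p(q)z^{1-m}w^m,\qquad g(x)=\frac{s^{2m+1}}{4m+2}.$$
Since $q^{m-1}$ divides $p$, the function
$$K_\epsilon(x,y)=g(x)+\epsilon\operatorname{Re}\big(\overline{A(x)}\,y\big),\qquad\epsilon>0,$$
is a real polynomial of degree $6m$. The origin and all points of $\Gamma=\{|z|=1,\ w=y=0\}$ are critical.

The motivation is as follows. Near $\Gamma$, the map $A$ is almost a constant multiple of $z^{1-m}w^m$. Homogeneity of degree one makes the remainder $R_x$ small. Holomorphy makes the continuous descent–ascent flow almost conserve $\operatorname{Im}(\bar Ay)$, which drives a rotation of $z$. The algorithm damps this quantity, but too slowly for the total angle to be finite.

### 5.2 One-step estimates

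Fix $\epsilon,\tau,\sigma>0$, on which constants may now depend, and apply Algorithm 1.1 to $K_\epsilon$. Put $v=\tau\epsilon y$ and $\kappa=\tau\sigma\epsilon^2$. For $u$ near $\Gamma$ with $w\ne0$, define
$$P=\bar Av,\quad\ell=\operatorname{Im}P,\quad n=|w|^2,\quad b=\frac{|v|^2}\kappa,\quad e=\frac{mP}n,\quad h=\frac{m^2\kappa|A|^2}n.$$
Then
$$h\asymp n^{m-1},\qquad n|e|^2=hb.\tag{5.2}$$
Landau symbols are uniform as $u$ approaches $\Gamma$. In particular $e=o(1)$ and $P=o(n)$. We write $\mathsf{err}$ for any term of the form $o(1)(h+|e|^2)+O(s^{2m})$.

**Lemma 5.2.** *Near $\Gamma$, for $w\neq0$,*
$$\begin{aligned}
\Delta n&=-2m\operatorname{Re}P+hb,&&\text{(a)}\\
\Delta b&=2\operatorname{Re}P-4hb+hn/m^2+n\,\mathsf{err},&&\text{(b)}\\
\Delta s&=2(m-1)\operatorname{Re}P-(2\tau+o(1))s^{2m}+n\,\mathsf{err},&&\text{(c)}\\
\Delta\operatorname{Re}P&=-hb+hn/m^2+n\,\mathsf{err},&&\text{(d)}\\
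\Delta\operatorname{Re}e&\le-(m-2)|e|^2+h/m+\mathsf{err},&&\text{(e)}\\
\ell^+&=\ell\,\big(1-\tbinom m2|e|^2-h+\mathsf{err}\big).&&\text{(f)}
\end{aligned}$$

*Proof.* **Step 1 (the primal update).** Differentiating $K_\epsilon$ gives $w^+=(1-e)w$ and $z^+=(1-d)z$, where
$$d=\beta-\frac{(m-1)P}q,\qquad\beta=\tau s^{2m}+2\frac{p'(q)}{p(q)}\operatorname{Re}P=(\tau+o(1))s^{2m}\in\mathbb R.\tag{5.3}$$
Thus $|d|^2=O(s^{4m}+n^2|e|^2)$. Taking squared moduli proves (a) and (c).

**Step 2 (the dual update).** For $t=1,2$ let $\Lambda_t=A(x+t\Delta x)/A(x)$. We have
$$1-td=(1-t\beta)(1+t\eta_te),\qquad\eta_t=\frac{(m-1)n}{mq(1-t\beta)}\in\mathbb R.$$
Therefore $\Lambda_t=k_t\phi_t(e)$, where
$$k_t=(1-t\beta)^{1-m}\frac{p(q|1-td|^2)}{p(q)}\in\mathbb R,\qquad\phi_t(\zeta)=(1-t\zeta)^m(1+t\eta_t\zeta)^{1-m}.$$
The quotient in $k_t$ is $1+O(|d|(|s|+|d|)^{2m})$, and $\eta_t=o(1)$. Hence
$$k_t=1+\mathsf{err},\qquad\Lambda_t=1-tme+o(|e|)+\mathsf{err}.$$

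From $v^+=v+\kappa A\Lambda_2$ we get $\Delta b=2\operatorname{Re}(\bar P\Lambda_2)+hn|\Lambda_2|^2/m^2$, which is (b). Moreover,
$$\frac mnP^+=\overline{\Lambda_1}\Big(e+\frac hm\Lambda_2\Big)=e-m|e|^2+\frac hm+\mathsf{err}.\tag{5.4}$$
This proves (d). Dividing (5.4) by $|1-e|^2$ gives $\Delta e=2e\operatorname{Re}e-m|e|^2+h/m+\mathsf{err}$, and hence (e).

**Step 3 (the imaginary part).** For (f), the error must be proportional to $\ell$. The functions $\phi_t$ are holomorphic and uniformly bounded on the unit disc, and their Taylor coefficients are *real*. Their linear coefficients are $-tm+o(1)$, and the quadratic coefficient of $\phi_1$ is $\binom m2+o(1)$. Using
$$|\operatorname{Im}(e^j\bar e^k)|\le|j-k|\,|e|^{j+k-1}|\operatorname{Im}e|$$
term by term, we find
$$\begin{aligned}
\operatorname{Im}\big(e\,\phi_1(\bar e)\big)&=\big(1-(\tbinom m2+o(1))|e|^2\big)\operatorname{Im}e,\\
\operatorname{Im}\big(\phi_1(\bar e)\phi_2(e)\big)&=(-m+o(1))\operatorname{Im}e.
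\end{aligned}$$
Insert these into the first equality of (5.4). Since $k_1,k_2$ are real and $\ell=n\operatorname{Im}e/m$, this proves (f). ∎

### 5.3 The drift along the circle

**Proposition 5.3.** *For all $\epsilon,\tau,\sigma>0$ there is an open set $\mathcal O$ with $\Gamma\subset\overline{\mathcal O}$ such that the iterates for $K_\epsilon$ starting in $\mathcal O$ satisfy (5.1) and have cluster set $\Gamma$.*

*Proof.* **Step 1 (the transversal energy).** Define
$$E=n+mb-\frac{4m^2}{m+1}\operatorname{Re}P=(1+o(1))(n+mb),\qquad\gamma=\frac{3m-1}{m(m+1)}.$$
By (a), (b) and (d), $\Delta E=-\gamma h(n+mb)+n\,\mathsf{err}$. By (5.2), $n\,\mathsf{err}=o(1)hE+O(Es^{2m})$. Thus
$$E^+=E\big(1-(\gamma+o(1))h+O(s^{2m})\big).\tag{5.5}$$

**Step 2 (an invariant set).** Let $S=s+\frac{m-1}mn+\frac12\operatorname{Re}P$. By (a), (c) and (d),
$$\Delta S=\Big(\frac12-\frac1m\Big)hb+\frac{hn}{2m^2}-(2\tau+o(1))s^{2m}+n\,\mathsf{err}.$$
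Near $\Gamma$, therefore,
$$chE-3\tau s^{2m}\le\Delta S\le ChE-\tau s^{2m}.\tag{5.6}$$
We have $s^{2m}\le C(S^{2m}+n^{2m})$, and $n^{2m}=o(hE)$ because $hE\ge cn^m$. The lower bound in (5.6) thus gives $S^+\ge S-CS^{2m}$. Hence $S>0$ implies $S^+>0$ near $\Gamma$. Likewise, $\ell>0$ implies $\ell^+>0$ by (f).

Put $W=S+C_0E$ with $C_0$ large. By (5.5) and (5.6), sufficiently near $\Gamma$,
$$\Delta W\le-\tfrac\tau2s^{2m}-hE.\tag{5.7}$$
Fix a sufficiently small open neighborhood $\mathcal N$ of $\Gamma$, and set
$$\mathcal O=\{u\in\mathcal N:\ \ell>0,\ S>0,\ W<\varepsilon_0\}.$$
On $\mathcal O$ we have $w\ne0$ and $|s|+n+b=O(\varepsilon_0)$. As $\Gamma$ consists of fixed points, $u^+\in\mathcal N$ for $u\in\mathcal O$ if $\varepsilon_0$ is small. Consequently $\mathcal O$ is open and invariant.

To approach any point of $\Gamma$ from $\mathcal O$, keep $z$ fixed and take small non-zero $w,y$ with $\operatorname{Re}P=0<\operatorname{Im}P$.

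Along an orbit in $\mathcal O$ we have $W>0$, so (5.7) gives
$$\sum_is_i^{2m}<\infty,\qquad\sum_in_i^m<\infty.\tag{5.8}$$
In particular, $s_i$, $n_i$ and $\ell_i$ tend to zero.

**Step 3 (comparison of $\ell$ and $E$).** Set
$$\alpha=\frac{m+3}2,\qquad V=\log\ell-\alpha(\operatorname{Re}e+\log E).$$
By (e), (f) and (5.5),
$$\begin{aligned}
\Delta V&\ge\Big(\alpha(m-2)-\binom m2\Big)|e|^2+\Big(\alpha\gamma-\frac\alpha m-1\Big)h+\mathsf{err}\\
&=(m-3)|e|^2+\frac{m-3}{m(m+1)}h+\mathsf{err}\ \ge\ -Cs^{2m},
\end{aligned}$$
provided $\mathcal N$ was chosen small enough. By (5.8), $V_i$ is bounded below. Since $e_i$ is bounded,
$$\ell_i\ge cE_i^\alpha.\tag{5.9}$$
It follows that $E_i\to0$, so $\operatorname{dist}(u^i,\Gamma)\to0$.

**Step 4 (the total angle).** Since $h\le CE^{m-1}$, (5.5) implies
$$E_{i+1}^{1-m}\le(1+Cs_i^{2m})E_i^{1-m}+C.$$
With (5.8) this gives $E_i^{1-m}\le C(i+1)$. By (5.9),
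$$\ell_i\ge c(i+1)^{-\alpha/(m-1)}=c(i+1)^{-\frac12-\frac2{m-1}}.$$
For $m\ge5$, the right side is not summable.

By (5.3), $z^+/z=1-d$ is close to $1$ and has imaginary part $(m-1)\ell/q$. Hence $|\Delta z|\ge c\ell$, which proves (5.1), and $\arg(z^+/z)\asymp\ell$. The angular increments of $z^i$ are therefore positive, tend to zero, and have infinite sum. Every point of $\Gamma$ is a cluster point. ∎

### 5.4 Verification of the assumptions

*Proof of Theorem 5.1.* Put $\rho=1/\varrho$, and work first on balls of radius $\rho$. Let $a(x)=\langle\nabla g(x),x\rangle=s^{2m}|z|^2$. On the ball, $|\nabla g|^2\le Ca$ and $\sqrt a=|s^mz|$ is Lipschitz. Young's inequality therefore gives, for some $\lambda>0$,
$$\langle\nabla g(x'),x\rangle\ge\tfrac12a(x')-C|x-x'|^2\ge\tfrac14a(x)-\tfrac\lambda2|x-x'|^2.$$

Because $z^{1-m}w^m$ is homogeneous of degree one, the remainder for $K_\epsilon$ is
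$$R_x=\epsilon\big(DA(x)x-A(x)\big)=2\epsilon qp'(q)z^{1-m}w^m.$$
Thus $|R_x|=2\epsilon s^{2m}|z|^{m-1}|w|^m\le2\epsilon\rho^{2m-3}a(x)$. With $\epsilon=\rho^{2-2m}/16$, $\xi_x=0$ and $\lambda_x=\lambda$, we obtain $T_x\ge2\rho|R_x|$. Since $K_\epsilon$ is affine in $y$ and $A(0)=0$, we also have $R_y=0$ and $T_y\ge0$ with $\xi_y=0$.

Now define $K(u)=c_0K_\epsilon(\rho u)$ and $\Gamma_\varrho=\varrho\Gamma$. This multiplies $T_x$ by $c_0$, $R_x$ by $c_0\rho$, and $\lambda_x$ by $c_0\rho^2$. The three-point condition therefore holds on the unit balls with $\theta_x=\theta_y=2$. For small $c_0>0$, all the other constants can be taken equal to $1$. This proves (i).

The points $\rho u^i$ are the iterates for $K_\epsilon$ with step lengths $c_0\rho^2\tau$ and $c_0\rho^2\sigma$. Proposition 5.3 gives (ii).

For (iii), take $\delta=r_y=\delta_x=\delta_y=\frac12$ and $\mu=\frac34$. Near $\Gamma_\varrho$ we have $r_x\le3\varrho\le\frac12$ and $r_x\sqrt\nu\le\frac12$. The remaining requirements follow from $4\tau<\frac12$, $\sigma(4\tau+1)\le1$ and $\frac32\sigma\le\frac12$. ∎

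**Remark 5.4.** For $K$ affine in $y$, the methods of [9] and [13], with constant steps, use $2K_y(x^+,y)-K_y(x,y)$ in the dual update. This replaces $\Lambda_2$ by
$$2\Lambda_1-1=(2k_1-1)\Big(1+\frac{2k_1}{2k_1-1}\big(\phi_1(e)-1\big)\Big).$$
The two factors have every property of $k_2$ and $\phi_2$ used in Lemma 5.2. Hence Theorem 5.1(ii) also holds for these methods.

## 6 Conclusion

Under Assumptions 2.1 and 2.2, the growth constants guarantee convergence of the iterates exactly when $\xi_x\xi_y\ne0$, and the convergence is then linear. Without growth, even polynomial couplings can produce an infinite drift along a circle of critical points, with steps arbitrarily close in exponent to the limit set by square-summability. We leave open whether a single polynomial problem can have non-convergent starts accumulating at $\hat u$. By Appendix A, such an example with $\xi_x=\xi_y=0$ would need non-zero $G$ or $F^*$, or a coupling that is nonlinear in $y$.

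## Appendix A. Local convergence for a fixed polynomial

**Proposition A.1.** *Let $X,Y$ be finite-dimensional and $G=F^*=0$. Let $K(x,y)=g(x)+\langle A(x),y\rangle$ be any polynomial satisfying Assumption 2.1 with $\xi_x=\xi_y=0$, and let (2.1) hold. Then $\sum_i|u^{i+1}-u^i|<\infty$ for all $u^0$ sufficiently close to $0$.*

*Proof.* Assume $g(0)=0$. All sufficiently small $u^0$ are admissible, and $\sup_i|u^i|=O(|u^0|)$ by Lemma 3.1. Landau symbols now refer to $u^0\to0$, uniformly in $i$.

Write $d=(d_x,d_y)=\Delta u$. Since $d_x=-\tau K_x(u)$ and $d_y=\sigma A(x)+O(|d_x|)$, we have $|d|\asymp|\nabla K(u)|$. The Łojasiewicz inequality (see [1]) provides $\vartheta\in[\frac12,1)$ with $|K|^\vartheta\le C|\nabla K|$ near $0$. Consequently
$$g(x)=K(u)-\langle K_y(u),y\rangle=o(|d|).$$

**Step 1 (degenerate dual directions).** Put $B=DA(0)$ and $a(x)=\langle\nabla g(x),x\rangle$. The three-point condition gives $a(x)\ge\theta_x|DA(x)x-A(x)|$. Integrating the derivative of $A(tx)/t$ yields
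$$\theta_x|A(x)-Bx|\le\int_0^1\frac{a(tx)}{t^2}\,dt\le C\int_0^1\frac{a(tx)}t\,dt=Cg(x).$$
The second inequality is equivalence of norms, since $a(tx)/t^2$ is a polynomial in $t$ of bounded degree that is non-negative on $[0,1]$. If $\Pi$ is the orthogonal projection onto $\ker B^*$, then $\Pi B=0$, and so $\Pi d_y=o(|d|)$.

**Step 2 (the other dual directions).** Let $H=\nabla^2g(0)$. The quadratic part $\lim_{t\to0}t^{-2}K(tu)$ of $K$ also satisfies Assumption 2.1. Taking $x'=\pm x$ shows $0\le H\le2\lambda_xI$. Its iteration matrix $M$ and its positive definite quadratic energy $\mathcal E_0$ satisfy
$$\mathcal E_0(Md)\le\mathcal E_0(d)-c|Md-d|^2$$
by Lemma 3.1 and homogeneity.

If $Md=d$, then $Hd_x+B^*d_y=0$ and $Bd_x=0$. Thus $\langle Hd_x,d_x\rangle=0$, which forces $B^*d_y=0$. By linearity, $|(I-\Pi)d_y|\le C|Md-d|$ for every $d$. Along the iterates $d^+=Md+o(|d|)$, so Step 1 gives
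$$\mathcal E_0(d^+)\le\mathcal E_0(d)-c|d_y|^2+o(|d|^2).$$

**Step 3 (descent).** Taylor expansion gives
$$\Delta K\le-(\tau^{-1}-\lambda_x-o(1))|d_x|^2+C|d||d_y|\le-c|d_x|^2+C|d_y|^2.$$
For large $C_0$ and small $u^0$, the numbers $\Phi_i=K(u^i)+C_0\mathcal E_0(d^i)$ therefore satisfy
$$\Phi_{i+1}\le\Phi_i-c|d^i|^2,\qquad|\Phi_i|^\vartheta\le C|d^i|.$$
As $d^i\to0$, they decrease to zero. As in [1, 2], concavity now gives $c|d^i|\le\Phi_i^{1-\vartheta}-\Phi_{i+1}^{1-\vartheta}$. Summation completes the proof. ∎
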